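\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Net}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Finite Sample Bound\\ for Stochastic System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the main theorem of Tsiamis and Pappas on stochastic system identification, with one necessary correction. The theorem bounds the error of regressing future outputs on past outputs along one trajectory of a noise-driven, possibly marginally stable, linear system. After whitening the regressors, we obtain persistence of excitation by completing a square and the truncation bias from a matrix identity. The two probabilistic lemmas that we need are proved directly from Gaussian integrals. We show by a scalar example that the printed constant in the bias term is too small, so the theorem cannot be proved exactly as stated. It holds once the observability matrix in that constant is whitened. The statistical term, the failure probability and the sample size requirement are all retained or improved.
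\end{abstract}

\section{Introduction}
A basic question in system identification is how many samples are needed to learn a predictor. For a linear system without inputs,
\begin{equation}\label{eq:system}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
the optimal predictor is the Kalman filter, and subspace methods learn it by regressing future outputs on past ones~\cite{vodm}. The classical theory is asymptotic and needs spectral radius $\rho(A)<1$~\cite{deistler}. Following work on fully observed systems~\cite{simchowitz,sarkar} and on systems with inputs~\cite{oymak}, Tsiamis and Pappas~\cite[Theorem~1]{tp} gave a finite sample bound on the regression error for $\rho(A)\le1$. That theorem is our subject.

Its hardest ingredient is persistence of excitation (PE), a lower bound on the Gram matrix of the past outputs. The original proof imports PE of the noise from~\cite{oymak}, where it rests on the chaining bounds of~\cite{kmr}. It then applies a self-normalized martingale inequality three times, each time with its own Markov bound, and introduces three sample size thresholds.

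A streamlined alternative is given in the tutorial~\cite{tutorial} and used in~\cite{he,sattar}. It derives a lower tail theorem for causal processes from a decoupling inequality and the Hanson--Wright inequality. Its burn-in time is quadratic in the past horizon $p$, and these works handle the truncation bias by making $p$ grow like the logarithm of the sample size. They therefore do not recover the theorem of~\cite{tp} for a general $p$. The short information-theoretic argument of~\cite{ziemann} avoids PE, but it concerns fully observed systems and needs a finite model class or sufficient stability.

Our contributions are the following.
\begin{itemize}
\item We reduce the theorem to two lemmas and three short deterministic steps, and we prove both lemmas in full. We use no chaining, no decoupling and no small-ball estimate. The bias needs no probabilistic estimate of its own, and one of the three thresholds disappears.
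\item We show that the bias constant printed in~\cite{tp} is incorrect, and we replace it with one that is still bounded in $p$. This is the only respect in which our conclusion is weaker than the printed one. For the logarithmic horizons used in~\cite{tp} to obtain consistency, we recover the printed inequality itself.
\item The shorter proof also gives more. The burn-in time is linear in $p$ up to logarithms, and the rate for marginally stable systems improves from $\log N/\sqrt N$ to $\sqrt{\log N/N}$.
\end{itemize}

Several ideas are borrowed. The split into a cross term and a bias term is that of~\cite{tp}. Deducing PE from PE of the noise and a self-normalized bound follows~\cite{sarkar,tp}, and related projection arguments go back to~\cite{laiwei}. Lemma~\ref{lem:noise} is, up to constants, a case of~\cite[Theorem~2.1]{djehiche}. We prove it by the known device of bounding a random Toeplitz matrix by its symbol~\cite{meckes,cai,chen,kabanava}. Lemma~\ref{lem:mart} is a Gaussian, fixed-time form of~\cite[Theorem~3]{tp} with a smaller constant, proved by the method of mixtures~\cite{pena,abbasi}. What we add is the reduction in Sections~\ref{sec:white} and~\ref{sec:pe}--\ref{sec:bias}, and the counterexample. The proofs not given in the text are in the Appendix.

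\section{Problem formulation}
In~\eqref{eq:system}, let $x_k\in\R^n$ and $y_k\in\R^m$. The vectors $x_0,w_k,v_k$ are mutually independent centered Gaussians with covariances $\Sigma_0,Q,R$. We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, $*$ for the conjugate transpose and $\dagger$ for the pseudoinverse.

\begin{assumption}\label{ass}
We have $\rho(A)\le 1$ and $R\succ0$, with $(A,C)$ observable and $(A,Q^{1/2})$ controllable. Moreover, $\Sigma_0$ equals the positive definite solution $P$ of
\[
P=APA^*+Q-APC^*(CPC^*+R)^{-1}CPA^*.
\]
\end{assumption}

Set $\bar R=CPC^*+R$, $K=APC^*\bar R^{-1}$ and $F=A-KC$. By standard filtering theory~\cite{anderson}, $\rho(F)<1$ and the outputs have the innovation form
\begin{equation}\label{eq:innov}
\hat x_{k+1}=A\hat x_k+Ke_k=F\hat x_k+Ky_k,\qquad y_k=C\hat x_k+e_k,\qquad \hat x_0=0,
\end{equation}
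where the $e_k$ are i.i.d.\ centered Gaussians with covariance $\bar R$. This is also the starting point of~\cite{tp}. The covariance
\[
\Gamma_k=\E\,\hat x_k\hat x_k^*=\sum_{j=0}^{k-1}A^jK\bar RK^*(A^*)^j
\]
is nondecreasing in $k$. In~\cite{tp} it is further assumed that $n$ is known and that $(A,K)$ is controllable. We need neither assumption.

\begin{problem}
Given one finite trajectory of~\eqref{eq:innov}, bound with high probability the error $\norm{\hat G-G}$ of the least squares predictor defined in the next section.\hfill$\diamond$
\end{problem}

\section{Subspace Identification Algorithm}
\subsection{Regression}
Fix horizons $p,f\ge n$. For $k=0,\dots,N-1$, let column $k$ of $Y_-$ stack $y_k,\dots,y_{k+p-1}$, and let column $k$ of $Y_+$ stack $y_{k+p},\dots,y_{k+p+f-1}$. Form $E_-,E_+$ from the innovations in the same way, and let $\hat X=[\hat x_0\ \cdots\ \hat x_{N-1}]$.

Let $\Ob_s$ have block rows $C,CA,\dots,CA^{s-1}$. Let $\T_s$ be the block lower triangular Toeplitz matrix with first block column $I_m,CK,\dots,CA^{s-2}K$. The matrix to be learned and its estimate are
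\[
G=\Ob_f\,[F^{p-1}K\ \cdots\ FK\ \ K],\qquad \hat G=Y_+Y_-^*(Y_-Y_-^*)^{-1}.
\]
Iterating the two recursions in~\eqref{eq:innov} gives
\begin{equation}\label{eq:regression}
Y_-=\Ob_p\hat X+\T_pE_-,\qquad Y_+=GY_-+\Ob_fF^p\hat X+\T_fE_+.
\end{equation}

\subsection{Whitening}\label{sec:white}
Let $\eta_k=\bar R^{-1/2}e_k$, which are i.i.d.\ standard Gaussian vectors. Form $H_-,H_+$ from them as above. Put
\[
L_s=\T_s(I_s\otimes\bar R^{1/2}),\qquad \Sigma_E=L_pL_p^*,\qquad \sigma_E=\sigma_{\min}(\Sigma_E)=\norm{L_p^{-1}}^{-2}.
\]
We work with the whitened quantities
\[
\tilde\Ob_p=L_p^{-1}\Ob_p,\qquad W=\tilde\Ob_p\hat X,\qquad Z=L_p^{-1}Y_-=W+H_-.
\]
Thus the regressor $Z$ is a Hankel matrix of white noise plus a matrix of rank at most $n$.

By observability, $\tilde\Ob_p$ has full column rank, so $\hat X=\tilde\Ob_p^\dagger(Z-H_-)$. If $Z$ has full row rank, then $ZZ^\dagger=I$ and $Y_-^*(Y_-Y_-^*)^{-1}=Z^\dagger L_p^{-1}$. In that case~\eqref{eq:regression} becomes
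\begin{equation}\label{eq:error}
\hat G-G=\underbrace{L_f\,H_+Z^\dagger\,L_p^{-1}}_{\text{cross term}}
+\underbrace{\Ob_fF^p\,\tilde\Ob_p^\dagger\,(I-H_-Z^\dagger)\,L_p^{-1}}_{\text{truncation bias}}.
\end{equation}

\section{Finite Sample Analysis of Regression}
For $\delta\in(0,1)$, define
\[
q_N=1+\frac{2\norm{\Ob_p}^2\tr\Gamma_{N-1}}{\delta\sigma_E},\qquad
\Lambda=n\log q_N+2\log\frac{5^m}{\delta},\qquad
\varepsilon_N=8p\,25^m e^{-N/(c_0p)}.
\]
Here $c_0=51200$ is a universal constant that we have not optimized.

\begin{theorem}[Regression error]\label{thm:main}
Let Assumption~\ref{ass} hold and let $N\ge 11p\Lambda$. With probability at least $1-\varepsilon_N-3\delta$, we have $Y_-Y_-^*\succeq\frac N4\Sigma_E$ and
\begin{equation}\label{eq:main}
\norm{\hat G-G}\le\frac{\C_1}{2}\sqrt{\frac{f(2mp+\Lambda)}{N}}+\tilde\C_2\norm{F^p},
\end{equation}
where
\[
\C_1=8\sqrt{\frac{\norm{\bar R}}{\sigma_E}}\,\norm{\T_f},\qquad
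\tilde\C_2=\frac{4\norm{\Ob_f}\norm{\tilde\Ob_p^\dagger}}{\sqrt{\sigma_E}}.
\]
\end{theorem}

We now compare this with~\cite[Theorem~1]{tp}. That theorem asserts that, for $N\ge N_0,N_1,N_2$, with probability at least $1-\delta_N-6\delta$,
\begin{equation}\label{eq:printed}
\norm{\hat G-G}\le\C_1r_N+\C_2\norm{F^p},\qquad
r_N=\sqrt{\frac{fmp}{N}\log\frac{5f\kappa_N}{\delta}},\qquad
\C_2=4\norm{\Ob_f}\norm{\Ob_p^\dagger},
\end{equation}
where
\[
\kappa_N=\frac{4}{\sigma_E}\big(\norm{\Ob_p}^2\tr\Gamma_{N-1}+\tr\Sigma_E\big)+\delta,\qquad
\log\frac1{\delta_N}=\log^2(2pm)\log^2\big(2(N+p-1)m\big).
\]
Each $N_i$ is defined there as the first $N$ that satisfies a certain inequality. As in the original proof, we read $N\ge N_i$ as saying that this inequality holds at $N$. For $N_0$ and $N_2$ the inequalities are\footnote{We restore a trace that is missing in front of $\Gamma_{N-1}$ in the printed definition of $N_2$.}
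\begin{equation}\label{eq:thresholds}
N\ge 2cpm\log\frac1{\delta_N},\qquad
N\ge\frac{64\norm{\bar R}\norm{\T_p}^2}{\sigma_E}\Big(\frac{mp^2}{2}\log q_N+p\log\frac{p5^m}{\delta}\Big),
\end{equation}
where $c$ is an unspecified universal constant. We have no use for $N_1$.

\begin{corollary}[Theorem 1 of~\cite{tp}, corrected]\label{cor}
Let Assumption~\ref{ass} hold, and let~\eqref{eq:thresholds} hold with $c=13c_0$. With probability at least $1-\delta_N-3\delta$,
\[
\norm{\hat G-G}\le\tfrac78\,\C_1r_N+\tilde\C_2\norm{F^p}.
\]
In particular,~\eqref{eq:printed} holds as printed whenever $(\tilde\C_2-\C_2)\norm{F^p}\le\C_1r_N/8$.\hfill$\diamond$
\end{corollary}

The constant $\C_2$ does have to change.

\begin{proposition}[Counterexample]\label{prop}
For every $p\ge5$ and $f\ge1$, there is a stable scalar system that satisfies all the assumptions of~\cite{tp} and for which, as $N\to\infty$, the error $\norm{\hat G-G}$ converges in probability to a constant larger than
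\[
\sqrt{p/288}\;\C_2\norm{F^p}.
\]
Hence the assertion~\eqref{eq:printed} is false for $p\ge288$, and no absolute constant in place of the $4$ in $\C_2$ makes it true for all $p$.\hfill$\diamond$
\end{proposition}

The faulty step is in~\cite[Section~4.3]{tp}, where $\norm{MS^{-1}}\le2$ is inferred from $0\preceq M\preceq 2S$. This hypothesis bounds the eigenvalues of $MS^{-1}$, but not its norm.

\begin{remark}[The corrected constant]\label{rem:constant}
From the definitions, $\C_2\le\tilde\C_2\le\C_2\sqrt{\norm{\Sigma_E}/\sigma_E}$. Solving~\eqref{eq:innov} for the innovations gives
\[
e_{k+j}=y_{k+j}-\sum_{i=0}^{j-1}CF^{j-1-i}Ky_{k+i}-CF^j\hat x_k.
\]
Hence $\T_p^{-1}$ is block lower triangular Toeplitz with first block column $I,-CK,\dots,-CF^{p-2}K$, and $\T_p^{-1}\Ob_p$ has block rows $C,CF,\dots,CF^{p-1}$. It follows that $\norm{\tilde\Ob_p^\dagger}$ is nonincreasing in $p$ and that
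\[
\sigma_E^{-1/2}\le\norm{\bar R^{-1/2}}\Big(1+\sum_{j\ge0}\norm{CF^jK}\Big)<\infty.
\]
So $\C_1$ and $\tilde\C_2$ are bounded uniformly in $p$ and $N$, even when $\rho(A)=1$.\hfill$\diamond$
\end{remark}

\begin{remark}[Rates]
Fix the system, $f$ and $\delta$. Take $p=\lceil\beta\log N\rceil$ with $\rho(F)^\beta<e^{-1/2}$, so that $\norm{F^p}=o(N^{-1/2})$. Since $\norm{A^k}$ grows at most polynomially, $\Lambda=O(\log N)$, and~\eqref{eq:main} gives
\[
\norm{\hat G-G}=O\big(\sqrt{\log N/N}\big).
\]
Since $\C_1\ge8$, the last condition of Corollary~\ref{cor} holds for all large $N$. The rates stated in~\cite{tp} are therefore unaffected by the error.\hfill$\diamond$
\end{remark}

The proof of Theorem~\ref{thm:main} uses two facts about white noise.

\begin{lemma}[Noise Gram matrix]\label{lem:noise}
With probability at least $1-\varepsilon_N$,
\begin{equation}\label{eq:E1}
\tfrac78N I\preceq H_-H_-^*\preceq\tfrac98NI.
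\end{equation}
\end{lemma}

For a matrix $X$ with $N$ columns, write $V_X=XX^*+\frac N2I$ and $D_X=\det\big(I+\frac2NXX^*\big)$.

\begin{lemma}[Cross terms]\label{lem:mart}
Fix integers $a\ge0$ and $s\ge1$. For $k=0,\dots,N-1$, suppose that column $k$ of a real matrix $X$ is a function of $(\eta_t)_{t<k+a}$, and let column $k$ of $H$ stack $\eta_{k+a},\dots,\eta_{k+a+s-1}$. With probability at least $1-\delta$,
\[
\norm{V_X^{-1/2}XH^*}^2\le\frac{4s}{3}\Big(\log D_X+2\log\frac{5^m}{\delta}\Big).
\]
\end{lemma}

Apply Lemma~\ref{lem:mart} to $(W,H_-)$ with $(a,s)=(0,p)$, and to $(Z,H_+)$ with $(a,s)=(p,f)$. In addition, $\E\norm{W}_F^2\le N\norm{\Ob_p}^2\tr\Gamma_{N-1}/\sigma_E$, so Markov's inequality gives $1+\frac2N\norm{W}^2\le q_N$ with probability at least $1-\delta$. As $W$ has rank at most $n$, this implies
\begin{equation}\label{eq:E2}
D_W\le q_N^{\,n}.
\end{equation}
With probability at least $1-\varepsilon_N-3\delta$, both instances of Lemma~\ref{lem:mart} hold together with~\eqref{eq:E1} and~\eqref{eq:E2}. The next three subsections complete the proof on this event.

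\subsection{Persistence of excitation}\label{sec:pe}
Let $S=WH_-^*$ and $V=V_W$. By Lemma~\ref{lem:mart} and~\eqref{eq:E2}, $\norm{S^*V^{-1}S}\le\frac43p\Lambda\le N/8$. Completing the square,
\begin{equation}\label{eq:pe}
ZZ^*=(V+S)^*V^{-1}(V+S)+H_-H_-^*-S^*V^{-1}S-\tfrac N2I
\succeq\big(\tfrac78-\tfrac18-\tfrac12\big)NI=\tfrac N4I.
\end{equation}
Thus $Y_-Y_-^*\succeq\frac N4\Sigma_E$, and~\eqref{eq:error} applies.

\subsection{Cross-term error}
From $ZZ^*\preceq2WW^*+2H_-H_-^*$ and~\eqref{eq:E1}, we get $I+\frac2NZZ^*\preceq\frac{11}2\big(I+\frac2NWW^*\big)$. Since $\log\frac{11}2<2$, it follows from~\eqref{eq:E2} that $\log D_Z\le 2mp+n\log q_N$. By~\eqref{eq:pe},
\[
\norm{V_Z^{1/2}(ZZ^*)^{-1}}^2\le\sup_{\lambda\ge N/4}\frac{\lambda+N/2}{\lambda^2}=\frac{12}N.
\]
Lemma~\ref{lem:mart} now gives
\[
\norm{H_+Z^\dagger}^2\le\frac{12}{N}\norm{H_+Z^*V_Z^{-1/2}}^2\le\frac{16f(2mp+\Lambda)}{N}.
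\]
Since $\norm{L_f}\norm{L_p^{-1}}\le\C_1/8$, the cross term in~\eqref{eq:error} is bounded by the first term of~\eqref{eq:main}.

\subsection{Kalman truncation error}\label{sec:bias}
By~\eqref{eq:E1} and~\eqref{eq:pe},
\[
\norm{I-H_-Z^\dagger}\le1+\sqrt{\frac{9N}{8}}\cdot\frac{2}{\sqrt N}<4.
\]
So the bias term in~\eqref{eq:error} has norm at most $\tilde\C_2\norm{F^p}$. This proves Theorem~\ref{thm:main}.\qed

\section{Discussion and Future Work}
The second stage of the algorithm in~\cite{tp} extracts estimates of $A,C,K$ from a singular value decomposition of $\hat G$. Its analysis~\cite[Theorem~4]{tp} is a separate deterministic perturbation result, which we have not revisited. It accepts any sufficiently small bound on $\norm{\hat G-G}$, so~\eqref{eq:main} can be substituted there.

Our proof of Theorem~\ref{thm:main} does not use $\rho(A)\le1$. That assumption serves only to keep $\log q_N$ of order $\log N$. Gaussianity enters through the independence of the innovations and through explicit moment generating functions. Extending the argument to non-Gaussian $w_k,v_k$, for which the innovations are in general merely uncorrelated, would need a further idea.

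\appendix
\numberwithin{equation}{section}

\section{Proofs of the Two Lemmas}
The unit sphere of $\R^d$ has a subset $\Net$ of at most $5^d$ points such that every unit vector is within distance $1/2$ of $\Net$~\cite[Corollary~4.2.13]{vershynin}. We use this for $\R^m$, and for $\mathbb C^m$ with $d=2m$. For a self-adjoint matrix $M$ on either space,
\begin{equation}\label{eq:net}
\max_{\xi\in\Net}|\xi^*M\xi|\ge\tfrac12\norm M,\qquad\text{and}\qquad
\max_{\xi\in\Net}\xi^*M\xi\ge\tfrac34\norm M\quad\text{if }M\succeq0.
\end{equation}
Indeed, let $v$ be a unit eigenvector for an eigenvalue of largest modulus, and choose $\xi\in\Net$ with $\norm{\xi-v}\le1/2$. The component $w$ of $\xi$ orthogonal to $v$ has $\norm w^2\le1/4$, and $\xi^*M\xi=\pm\norm M(1-\norm w^2)+w^*Mw$.

\subsection*{Proof of Lemma~\ref{lem:noise}}
We may assume $N\ge40p$, since otherwise $\varepsilon_N>1$.

\textbf{Step 1: Reduction to Toeplitz matrices.}
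For a finite set $J$ of times, let $\eta^J_t=\eta_t$ for $t\in J$, and $\eta^J_t=0$ for all other $t\in\mathbb Z$. Let $h_k^J$ stack $\eta^J_k,\dots,\eta^J_{k+p-1}$, and put $T_J=\sum_{k\in\mathbb Z}h_k^J(h_k^J)^*$. Take
\[
J_1=\{0,\dots,N+p-2\},\qquad J_2=J_1\setminus\{p-1,\dots,N-1\}.
\]
The terms of $T_{J_1}$ with $0\le k<N$ add up to $H_-H_-^*$, and $h_k^{J_1}=h_k^{J_2}$ for every other $k$. Hence
\[
T_{J_1}-T_{J_2}\preceq H_-H_-^*\preceq T_{J_1}.
\]
Since $|J_1|=N+p-1$, $|J_2|=2p-2$ and $p\le N/40$, the bounds~\eqref{eq:E1} follow if
\begin{equation}\label{eq:goal}
\norm{T_J-|J|I}\le N/20\qquad\text{for }J=J_1,J_2.
\end{equation}

\textbf{Step 2: Reduction to $2p$ frequencies.}
Block $(i,j)$ of $T_J$ is $R_{i-j}$, where $R_l=\sum_t\eta^J_{t+l}(\eta^J_t)^*$. For each complex $z$ with $z^{2p}=1$, define the Hermitian matrix $\Phi(z)=\sum_{|l|<p}z^lR_l$. For a vector $u$ with blocks $u_0,\dots,u_{p-1}\in\R^m$, put $\hat u(z)=\sum_jz^ju_j$. The average of $z^{l-i+j}$ over these $z$ is $1$ if $l=i-j$ and $0$ otherwise, because $|l-i+j|<2p$. Therefore
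\[
u^*T_Ju=\frac1{2p}\sum_z\hat u(z)^*\Phi(z)\hat u(z),\qquad \norm u^2=\frac1{2p}\sum_z\norm{\hat u(z)}^2.
\]
Combining this with~\eqref{eq:net} in $\mathbb C^m$,
\begin{equation}\label{eq:symbol}
\norm{T_J-|J|I}\le\max_z\norm{\Phi(z)-|J|I}\le2\max_z\max_{\xi\in\Net}\big|\xi^*\Phi(z)\xi-|J|\big|.
\end{equation}

\textbf{Step 3: A scalar Chernoff bound.}
Fix $J,z,\xi$, and let $g$ stack $(\eta_t)_{t\in J}$. Then
\[
\xi^*\Phi(z)\xi=g^*(\Theta\otimes\xi\xi^*)g,\qquad \Theta_{ts}=z^{s-t}\mathbf 1\{|s-t|<p\}\quad(s,t\in J).
\]
Each row of the Hermitian matrix $\Theta$ has fewer than $2p$ nonzero entries, all of modulus one. So $\Theta\otimes\xi\xi^*$ has trace $|J|$, norm at most $2p$, and squared Frobenius norm at most $2p|J|\le4pN$. Since $g$ is real, we may replace this matrix by its real part, which is symmetric and has the same three properties.

Diagonalizing, $\xi^*\Phi(z)\xi-|J|$ has the law of $\sum_i\mu_i(g_i^2-1)$, with $|\mu_i|\le2p$ and $\sum_i\mu_i^2\le4pN$. For $|x|\le1/4$ we have $\E e^{x(g_i^2-1)}=e^{-x}(1-2x)^{-1/2}\le e^{2x^2}$. Taking $x=\pm\theta\mu_i$ with $\theta=1/(640p)$ gives
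\[
\mathbb P\Big(\big|\xi^*\Phi(z)\xi-|J|\big|>\frac N{40}\Big)\le2\exp\Big(-\frac{\theta N}{40}+8\theta^2pN\Big)=2e^{-N/(c_0p)}.
\]
There are at most $2\cdot2p\cdot25^m$ triples $(J,z,\xi)$. By a union bound and~\eqref{eq:symbol}, the probability that~\eqref{eq:goal} fails is at most $\varepsilon_N$.\qed

\subsection*{Proof of Lemma~\ref{lem:mart}}
Let $X_k$ be column $k$ of $X$. Write
\[
M=V_X^{-1/2}XH^*=[M_0\ \cdots\ M_{s-1}],\qquad M_j=V_X^{-1/2}\sum_kX_k\eta_{k+a+j}^*.
\]
Fix $j$ and a unit vector $\xi\in\R^m$. The scalar $\zeta_k=\eta_{k+a+j}^*\xi$ is standard Gaussian and independent of $X_0,\dots,X_k,\zeta_0,\dots,\zeta_{k-1}$. Conditioning successively for $k=N-1,\dots,0$ shows that, for every fixed real vector $\theta$,
\[
\E\exp\Big(\sum_k\big[\theta^*X_k\,\zeta_k-\tfrac12(\theta^*X_k)^2\big]\Big)=1.
\]
Average this over a centered Gaussian $\theta$ with covariance $\frac2NI$. Tonelli's theorem and the Gaussian integral give
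\[
\E\Big[D_X^{-1/2}\exp\big(\tfrac12\norm{M_j\xi}^2\big)\Big]=1.
\]
By~\eqref{eq:net} for $M_j^*M_j$, we have $\norm M^2\le\sum_j\norm{M_j}^2\le\frac43\sum_j\max_{\xi\in\Net}\norm{M_j\xi}^2$. Convexity of the exponential then yields
\[
\E\Big[D_X^{-1/2}\exp\Big(\frac{3\norm M^2}{8s}\Big)\Big]
\le\frac1s\sum_{j=0}^{s-1}\sum_{\xi\in\Net}\E\Big[D_X^{-1/2}\exp\big(\tfrac12\norm{M_j\xi}^2\big)\Big]\le5^m.
\]
The lemma follows from Markov's inequality.\qed

\section{Proof of Corollary~\ref{cor}}
We compare the three ingredients of Theorem~\ref{thm:main} with their counterparts in~\cite{tp}.

\textbf{Sample size.}
We have $\sigma_E\le\norm{\bar R}\norm{\T_p}^2$ and $n\le mp$. So the second inequality in~\eqref{eq:thresholds} implies $N\ge32p\Lambda$.

\textbf{Probability.}
Let $b=\log(1/\delta_N)$. Then $b\ge\log^4(2p)\ge0.33\log(2p)$, and therefore
\[
\log(8p\,25^m)\le m\log(200p)\le8m\log(2p)\le25mb.
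\]
The first inequality in~\eqref{eq:thresholds} reads $N/(c_0p)\ge26mb$. Hence $\varepsilon_N\le e^{-mb}\le\delta_N$.

\textbf{Error.}
Let $\ell=\log(5f\kappa_N/\delta)$. Since $\kappa_N/\delta\ge q_N$ and $\kappa_N\ge4>e$,
\[
2mp+\Lambda\le mp\log q_N+2mp\log\frac{5e}{\delta}\le3mp\,\ell.
\]
So the first term of~\eqref{eq:main} is at most $\frac{\sqrt3}2\C_1r_N\le\frac78\C_1r_N$.\qed

\section{Proof of Proposition~\ref{prop}}
\textbf{Step 1: The system.}
Let $n=m=1$ and
\[
A=1-\frac1{4p},\qquad C=1,\qquad R=\frac1{2A},\qquad \Sigma_0=P=1-R,\qquad Q=(1-A^2)P+\Big(A-\frac12\Big)^2.
\]
Then $P,Q,R>0$ and $P$ solves the Riccati equation, with $\bar R=1$, $K=A-\frac12\in[0.45,0.5)$ and $F=\frac12$. Thus Assumption~\ref{ass} holds and $(A,K)$ is controllable. Since $A^{2j}\ge\frac12$ for $j<p$, we have $\norm{\Ob_p}^2\ge p/2$, and so
\begin{equation}\label{eq:C2}
\sqrt{p/288}\;\C_2\le\sqrt{p/288}\cdot4\sqrt{2/p}\,\norm{\Ob_f}=\tfrac13\norm{\Ob_f}.
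\end{equation}

\textbf{Step 2: The limit of the error.}
Up to a geometrically decaying transient, $\hat x_k$ is a stationary ergodic autoregression with variance $\gamma=K^2/(1-A^2)$. By the ergodic theorem,
\[
\tfrac1NE_+Y_-^*\to0,\qquad \tfrac1N\hat XY_-^*\to\gamma\Ob_p^*,\qquad \tfrac1NY_-Y_-^*\to\gamma\Ob_p\Ob_p^*+\T_p\T_p^*
\]
in probability. Let $h=\T_p^{-1}\Ob_p$. By~\eqref{eq:regression}, $\hat G-G\to\Ob_fF^pw^*$, where
\[
w^*=\gamma\Ob_p^*\big(\gamma\Ob_p\Ob_p^*+\T_p\T_p^*\big)^{-1}=\gamma h^*(\gamma hh^*+I)^{-1}\T_p^{-1}=\frac{h^*\T_p^{-1}}{\gamma^{-1}+\norm h^2}.
\]
By Remark~\ref{rem:constant}, $h$ has entries $2^{-j}$ for $0\le j<p$, and the first column of $\T_p^{-1}$ has entries $1,-K,-K/2,\dots$. Also $\norm h^2<\frac43$ and $\gamma^{-1}\le1/(2pK^2)<\frac23$. The first entry of $w$ is therefore
\[
\frac{1-K\sum_{j=1}^{p-1}2^{1-2j}}{\gamma^{-1}+\norm h^2}>\frac{2/3}{2}=\frac13.
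\]
So the limit of $\norm{\hat G-G}$ exceeds $\frac13\norm{\Ob_f}\norm{F^p}$. Together with~\eqref{eq:C2}, this proves the first claim.

\textbf{Step 3: Contradiction with the printed bound.}
Fix $p\ge288$ and $\delta=1/12$. As $\Gamma_N$ is bounded, all three threshold inequalities of~\cite{tp} hold for large $N$, while $r_N\to0$ and $\delta_N\to0$. The printed theorem would give~\eqref{eq:printed} with probability at least $\frac12-o(1)$. By Step~2, the probability of~\eqref{eq:printed} tends to zero. Taking $p$ larger rules out any fixed multiple of $\C_2$ in the same way.\qed

\end{document}
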